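# A short optimality proof for centre-free resource allocation with lower bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Obando, Quijano and Rakoto-Ravalontsalama introduced a distributed algorithm that splits a resource among $n$ agents subject to lower bounds. Their main theorem concerns feasible problems with differentiable, strictly convex costs on a connected undirected graph. It assumes that each of the first $n-1$ iterations has a steady state and stops at a time that reveals which bounds this steady state violates. The output then tends to the optimum as the duration of the last iteration grows. In this paper, we give a short, self-contained proof of that theorem. A transfer of resource between two agents, followed by a count, shows that the optimum is a steady state of the last iteration. One energy identity then gives convergence. The proof uses no Karush–Kuhn–Tucker conditions, no comparison of successive steady states and no reduced Laplacian. It also requires nothing of the stopping times at agents whose steady state lies exactly on their bound.

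## 1. Introduction

When agents share a fixed amount of a resource, they can lower their total cost without a coordinator by passing resource to neighbours whose marginal cost is smaller. This is the principle of centre-free algorithms (Xiao & Boyd, 2006). Such exchanges preserve the total, but they may leave an agent with less than its required minimum. Obando, Quijano, and Rakoto-Ravalontsalama (2017), hereafter OQR, resolve this difficulty by running a continuous-time protocol several times. After each run, the agents found below their bounds become *passive*. From then on they are steered to their bounds, while still relaying information. Theorem 4.1 of OQR states that this procedure is asymptotically optimal. Allocation among a subset of the nodes is also studied by Obando, Quijano, and Gauthier (2017).

The outer loop of the procedure is a distributed form of the pegging, or variable fixing, method (Bitran & Hax, 1981; Kiwiel, 2008; Luss & Gupta, 1975; Michelot, 1986), whose history is surveyed by Patriksson (2008). This method is commonly analysed through multipliers. OQR show that the common marginal cost is monotone over the iterations and then verify the Karush–Kuhn–Tucker (KKT) conditions. Wesołowski, Wieczorkowski, and Wójciak (2021) give a compact proof of the same type for the recursive Neyman allocation. Patriksson and Strömberg (2015, Proposition 1) justify pegging by comparing the current multiplier with the optimal one.

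In this paper, we prove the theorem of OQR in full, including the convergence of the protocol. We start from the optimum, which exists by compactness, and show that it is a steady state of the last iteration. Consequently, the existence, feasibility and optimality of the final limit need no separate arguments.

Several ingredients are inherited. The energy function is that of OQR, who adapted it from Obando, Quijano, and Rakoto-Ravalontsalama (2014); we write it without eliminating a coordinate. OQR also count the passive nodes. Lemma 4.2 is a form of the known pegging property, and the two-agent transfer that proves it is the classical argument behind Gibbs' lemma (see Patriksson, 2008). Our contribution is the shorter route from these ideas to the theorem, together with a slight weakening of its hypothesis.

Section 2 collects two elementary tools, and Section 3 states the problem. Section 4 contains the algorithm and the whole proof. Section 5 compares the proof with earlier ones, Section 6 examines the hypothesis, and Section 7 concludes.

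## 2. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $\mathcal V=\{1,\dots,n\}$, and let $\mathcal N_i$ be the set of neighbours of node $i$. The Laplacian $L$ is defined by $(Lv)_i=\sum_{j\in\mathcal N_i}(v_i-v_j)$. It is symmetric, it annihilates the all-ones vector $\mathbf 1$, and

$$v^TLv=\sum_{\{i,j\}\in\mathcal E}(v_i-v_j)^2 .$$

By connectivity, this sum vanishes only for constant vectors. Hence $L$ restricts to a positive definite operator on $H=\{v:\mathbf 1^Tv=0\}$. We denote the inverse of this restriction by $M$; it is also symmetric and positive definite on $H$.

Besides the basic existence and continuation theorems for differential equations, we use one cited fact.

**Lemma 2.1** (Barbălat's lemma; see Farkas & Wegner, 2016, Theorem 1): *If $f:[0,\infty)\to\mathbb R$ is uniformly continuous and $\int_0^t f$ has a finite limit as $t\to\infty$, then $f(t)\to0$.*

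## 3. Problem statement

Given a total $X$, lower bounds $\underline x_i$, and differentiable, strictly convex costs $\phi_i:\mathbb R\to\mathbb R$, the problem is

$$\min_x\ \phi(x):=\sum_{i=1}^n\phi_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^n x_i=X,\qquad x_i\ge\underline x_i\ \text{ for all } i\in\mathcal V. \tag{1}$$

The hypotheses imply that each marginal cost $\phi_i'$ is continuous and strictly increasing. We assume that (1) is feasible. Its feasible set is compact and convex, so it has a unique solution $x^*$. Let

$$\mathcal I=\{i\in\mathcal V: x_i^*=\underline x_i\}.$$

## 4. Centre-free resource allocation algorithm

### 4.1 Resource allocation with a fixed set of passive nodes

Fix a set $\mathcal P\subseteq\mathcal V$ of passive nodes, and call the other nodes active. Each passive node carries an auxiliary variable $\hat x_i$. The protocol of OQR (their Equation (7)) is

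$$\dot x=-Ly, \tag{2a}$$

$$\dot{\hat x}_i=(x_i-\underline x_i)-(Ly)_i\quad\text{for } i\in\mathcal P, \tag{2b}$$

$$y_i=\begin{cases}\phi_i'(x_i)&\text{if } i\notin\mathcal P,\\ \phi_i'(x_i)+\hat x_i&\text{if } i\in\mathcal P.\end{cases} \tag{2c}$$

The right-hand side is continuous, so solutions exist. Everything below applies to any solution, continued forward as far as possible.

#### 4.1.1 Feasibility

Since $\mathbf 1^TL=0$, Equation (2a) gives the following.

**Lemma 4.1:** *The total $\sum_i x_i(t)$ is constant under (2).*

#### 4.1.2 Equilibrium point

We call $u\in\mathbb R^n$ a *steady state for $\mathcal P$* if it has total $X$ and is the $x$-component of an equilibrium of (2).

**Proposition 4.1:** *A vector $u$ with total $X$ is a steady state for $\mathcal P$ if and only if, for some $\lambda\in\mathbb R$,*

$$u_i=\underline x_i\ \text{ for } i\in\mathcal P,\qquad \phi_i'(u_i)=\lambda\ \text{ for } i\notin\mathcal P. \tag{3}$$

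**Proof:** The right-hand sides of (2a) and (2b) vanish exactly when $y=\lambda\mathbf 1$ for some $\lambda$ and $x_i=\underline x_i$ on $\mathcal P$. At a passive node, $y_i=\lambda$ can always be arranged by the choice of $\hat x_i$. ∎

#### 4.1.3 Convergence

**Proposition 4.2:** *If $u$ is a steady state for $\mathcal P$, then every solution of (2) with $\sum_i x_i(0)=X$ exists for all $t\ge0$ and satisfies $x(t)\to u$.*

**Proof:** Let $e=x-u$, which lies in $H$ by Lemma 4.1. With $\lambda$ as in (3), put $z_i=\hat x_i-e_i+\phi_i'(u_i)-\lambda$ for $i\in\mathcal P$. Equations (2) and (3) give $\dot z_i=e_i$ and

$$y_i-\lambda=\phi_i'(x_i)-\phi_i'(u_i)+\begin{cases}0&\text{if } i\notin\mathcal P,\\ e_i+z_i&\text{if } i\in\mathcal P.\end{cases}$$

Define

$$W=\tfrac12e^TMe+\tfrac12\sum_{i\in\mathcal P}z_i^2,\qquad D(x)=\sum_{i=1}^n(x_i-u_i)\big(\phi_i'(x_i)-\phi_i'(u_i)\big).$$

The function $D$ is continuous, and it is positive except at $x=u$. Since $LMe=e$ and $e^T\mathbf 1=0$,

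$$\dot W=-e^T(y-\lambda\mathbf 1)+\sum_{i\in\mathcal P}z_ie_i=-D(x)-\sum_{i\in\mathcal P}e_i^2. \tag{4}$$

Thus $W\le W(0)$, so $e$ and $z$ are bounded. Hence $x$, $\hat x$ and $\dot x$ are bounded, the solution exists for all $t\geq 0$, and $D(x(t))$ is uniformly continuous. By (4), $\int_0^\infty D(x(t))\,dt\le W(0)$, so Lemma 2.1 gives $D(x(t))\to0$. The bounded trajectory $x(t)$ therefore has $u$ as its only limit point. ∎

### 4.2 Optimal resource allocation with lower bounds

In our notation, the algorithm of OQR reads as follows.

**Algorithm 1**

*Input:* the data of (1), a vector $x^0$ with total $X$, and durations $t_1,\dots,t_n$.

1. Set $\mathcal P_0=\emptyset$.
2. For $l=1,\dots,n$:
   - run (2) with passive set $\mathcal P_{l-1}$, starting from $x(0)=x^{l-1}$ and $\hat x(0)=0$, and set $x^l=x(t_l)$;
   - set $\mathcal P_l=\mathcal P_{l-1}\cup\{i: x_i^l<\underline x_i\}$.
3. Return $x^n$.

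**Assumption 4.1:** *For each $l=1,\dots,n-1$, there is a steady state $u^l$ for $\mathcal P_{l-1}$, and every node $i$ with $u_i^l\ne\underline x_i$ satisfies*

$$x_i^l<\underline x_i\iff u_i^l<\underline x_i. \tag{5}$$

Assumption 4.2 of OQR takes the same steady states as given and imposes (5) at all nodes. It therefore implies Assumption 4.1, and the next statement contains their Theorem 4.1.

**Theorem 4.1:** *Let $\mathcal G$ be connected and undirected, let each $\phi_i$ be differentiable and strictly convex, and let (1) be feasible. If Assumption 4.1 holds for $t_1,\dots,t_{n-1}$, then the output of Algorithm 1 tends to $x^*$ as $t_n\to\infty$.*

The optimality of $x^*$ enters only through the following lemma.

**Lemma 4.2:** *If $u$ is a steady state for a set $\mathcal P\subseteq\mathcal I$, then $u_i\ge x_i^*$ for all $i\notin\mathcal I$.*

**Proof:** Suppose that $u_i<x_i^*$ for some $i\notin\mathcal I$. The two vectors have the same total, so $u_j>x_j^*$ for some $j$. They agree on $\mathcal P$, so both $i$ and $j$ are active, and (3) gives

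$$\phi_j'(x_j^*)<\phi_j'(u_j)=\phi_i'(u_i)<\phi_i'(x_i^*).$$

Starting from $x^*$, a small transfer from $i$ to $j$ therefore lowers the cost. The transfer is feasible because $x_i^*>\underline x_i$, which contradicts optimality. ∎

**Proof of Theorem 4.1:** We establish two properties for $l=1,\dots,n-1$.

**P1:** *$\mathcal P_l\subseteq\mathcal I$.* We argue by induction from $\mathcal P_0=\emptyset$. If $\mathcal P_{l-1}\subseteq\mathcal I$ and $i\notin\mathcal I$, then Lemma 4.2 gives $u_i^l\ge x_i^*>\underline x_i$. By (5), node $i$ stays active.

**P2:** *If $u^l\ne x^*$, then iteration $l$ makes a new node passive.* The totals agree, so $u_i^l<x_i^*$ for some $i$. By P1 and Lemma 4.2, $i\in\mathcal I$, and so $u_i^l<\underline x_i$. Hence $i\notin\mathcal P_{l-1}$ by (3), and $i\in\mathcal P_l$ by (5).

Suppose that two nodes outside $\mathcal P_{n-1}$ have different marginal costs at $x^*$. Both are active in every iteration, so by (3) none of $u^1,\dots,u^{n-1}$ equals $x^*$. Then P2 gives $|\mathcal P_{n-1}|\ge n-1$, which leaves no room for the two nodes.

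Thus the marginal costs at $x^*$ agree outside $\mathcal P_{n-1}$, while $x_i^*=\underline x_i$ on $\mathcal P_{n-1}$ by P1. By Proposition 4.1, $x^*$ is a steady state of the last iteration. That iteration starts with total $X$ by Lemma 4.1, so Proposition 4.2 gives $x^n\to x^*$ as $t_n\to\infty$. ∎

**Early stopping criterion**

If an iteration $l\le n-1$ makes no new node passive, then $u^l=x^*$ by P2. It then suffices to let that iteration continue. This recovers the stopping rule of OQR.

## 5. Comparison

The proof in OQR is the only earlier proof of the complete theorem known to us. It consists of a lemma on reduced Laplacians, a stability analysis, ten premises and a KKT verification. Table 1 shows what becomes of its main steps.

**Table 1.** Main steps of the two proofs. Labels in the left column are those of OQR.

| OQR | This paper |
|---|---|
| Rank theorem, reduced Laplacian and an identity for its inverse (Theorem 2.1, Lemma 2.1) | $L$ is positive definite on $H$ |
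| Elimination of a coordinate and analysis of an invariant set (Proposition 4.2) | Identity (4) and Barbălat's lemma; $\hat x$ need only be bounded |
| Some node always remains active (P6, P9) | Not needed |
| Comparison of successive steady states and their marginal costs (P8, P10) | One transfer at $x^*$ (Lemma 4.2) |
| A count showing that the final limit is feasible (P4, P7) | A count showing that $x^*$ is the final steady state |
| Construction of multipliers and KKT verification by cases | Not needed |

One could also shorten OQR by importing a centralised analysis of pegging. The argument of Wesołowski et al. (2021), written for costs $a_i^2/x_i$ with upper bounds, still needs a KKT characterisation of the optimum and a monotonicity lemma across iterations. Proposition 1 of Patriksson and Strömberg (2015) is the closest counterpart of Lemma 4.2 and P1. It relies on an optimal multiplier and on expressing the allocations as monotone functions of a multiplier. Either route would also need the analysis of the protocol and of the finite stopping times. Lemma 4.2 replaces the multiplier arguments with one chain of inequalities, which yields both P1 and P2.

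## 6. Discussion

The following observations concern the hypothesis of Theorem 4.1. They are not used in its proof.

*Meaning of a steady state.* OQR speak interchangeably of equilibria and of limits of $x(t)$. The theorem remains true if $u^l$ is only assumed to be a finite limit of $x(t)$. By the induction in P1, it suffices to check that such a limit $u$ is a steady state in our sense whenever $\mathcal P\subseteq\mathcal I$.

If $\mathcal P=\mathcal V$, then $x^*$ is a steady state, and $u=x^*$ by Proposition 4.2. Otherwise, let $k$ be an active node. The functions $x_i(t)$ and $\phi_i'(x_i(t))$ converge, and $\hat x_i-x_i$ has the bounded derivative $x_i-\underline x_i$. Hence $y$ and $\dot x=-Ly$ are uniformly continuous, and Lemma 2.1 gives $Ly\to0$. By connectivity, every $y_i$ tends to $\lim y_k=\phi_k'(u_k)$. Thus $\hat x$ converges too, and the limit of the whole solution is an equilibrium.

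*Existence of steady states.* Strict convexity alone does not provide a steady state. For $n=2$, $\phi_1(s)=\exp(s)$ and $\phi_2(s)=\exp(-s)$, the marginal costs have opposite signs, so (3) has no solution with $\mathcal P=\emptyset$. The existence of the steady states named in Assumption 4.2 of OQR must therefore be read as part of that assumption, and we have made this explicit. Nothing is assumed about the last iteration.

*Steady states on a bound.* Requiring (5) at all nodes can exclude every duration. Take two adjacent nodes with $\phi_i(s)=s^2/2$, $X=0$, $\underline x=(0,-1)$ and $x^0=(-1,1)$. In the first iteration, $x_1(t)=-\exp(-2t)<\underline x_1$ for all $t$, although $u_1^1=\underline x_1$.

Assumption 4.1 avoids this obstacle. Whenever $u^l$ exists, Proposition 4.2 gives (5) for all large $t_l$ at every node with $u_i^l\neq\underline x_i$. Moreover, suppose that $\phi$ has bounded sublevel sets on the hyperplane $\sum_i x_i=X$. Then every $\mathcal P\subseteq\mathcal I$ has a steady state, namely the minimiser of $\phi$ over the vectors with total $X$ that agree with $x^*$ on $\mathcal P$. For such costs, the induction in P1 shows that Assumption 4.1 holds whenever $t_1,\dots,t_{n-1}$ are chosen in turn, each sufficiently large given the preceding ones.

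## 7. Conclusions

We have proved the optimality theorem of OQR for the same graphs, costs and initial conditions, under a slightly weaker condition on the stopping times. A two-agent transfer shows that only nodes at their bounds in the optimum become passive, and that a new one does so in each iteration until the optimum is the steady state. The energy identity (4) then shows that the last iteration converges to it.

## References

Bitran, G.R., & Hax, A.C. (1981). Disaggregation and resource allocation using convex knapsack problems with bounded variables. *Management Science*, 27(4), 431–441.

Farkas, B., & Wegner, S.-A. (2016). Variations on Barbălat's lemma. *The American Mathematical Monthly*, 123(8), 825–830. arXiv:1411.1611.

Kiwiel, K.C. (2008). Variable fixing algorithms for the continuous quadratic knapsack problem. *Journal of Optimization Theory and Applications*, 136(3), 445–458.

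Luss, H., & Gupta, S.K. (1975). Allocation of effort resources among competing activities. *Operations Research*, 23(2), 360–366.

Michelot, C. (1986). A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$. *Journal of Optimization Theory and Applications*, 50(1), 195–200.

Obando, G., Quijano, N., & Gauthier, A. (2017). Distributed resource allocation among a subset of nodes of a graph. *IFAC-PapersOnLine*, 50(1), 8417–8422.

Obando, G., Quijano, N., & Rakoto-Ravalontsalama, N. (2014). Distributed building temperature control with power constraints. In *Proceedings of the 13th European Control Conference* (pp. 2857–2862).

Obando, G., Quijano, N., & Rakoto-Ravalontsalama, N. (2017). A centre-free approach for resource allocation with lower bounds. *International Journal of Control*, 90(9).

Patriksson, M. (2008). A survey on the continuous nonlinear resource allocation problem. *European Journal of Operational Research*, 185(1), 1–46.

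Patriksson, M., & Strömberg, C. (2015). Algorithms for the continuous nonlinear resource allocation problem – New implementations and numerical studies. *European Journal of Operational Research*, 243(3), 703–722. arXiv:1501.07035.

Wesołowski, J., Wieczorkowski, R., & Wójciak, W. (2021). Optimality of the recursive Neyman allocation. arXiv:2105.14486.

Xiao, L., & Boyd, S. (2006). Optimal scaling of a gradient method for distributed resource allocation. *Journal of Optimization Theory and Applications*, 129(3), 469–488.
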